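\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title[Mode locking in chaotic Boltzmann machines]
{Mode locking in chaotic Boltzmann machines with odd and even numbers of elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chaotic Boltzmann machine with two elements samples correctly once its
speeds are multiplied by generic constants. We ask whether such detuning
removes the stable periodic orbits of larger machines with the usual speed
rules. If the number of elements is even, it does, for every energy function
and all but countably many temperatures. For every odd number of at least three
elements, it fails for the antiferromagnetic ring at every temperature: for an
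open set of detunings, an open set of initial values gives wrong samples.
The same construction shows that the undetuned machine for the zero-field Ising
ferromagnet on the $L\times L$ torus, $L\ge9$, is not ergodic at any temperature.
\end{abstract}

\maketitle

\section{Introduction}

A chaotic Boltzmann machine \cite{SIHA} replaces each random spin of a
Boltzmann machine by a deterministic oscillator. Suzuki \cite{Two} proved that
a machine with two elements samples correctly whenever its rotation number is
irrational. If the number is rational, he suggested multiplying the speeds by
constants, which we call \emph{detuning}. He also reported numerical evidence
that irrationality matters for somewhat larger machines, and he had used
detuning to repair simulations of the $2\times2$ and $3\times3$ Ising
models \cite{MC}.

Detuning works for two elements because they cannot lock to each other: their
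resonances have zero width. In this note we ask whether larger machines can lock.
They preserve a volume, so they have no attracting cycles. They might still have
a neutrally stable cycle that survives every small detuning.

For the usual rules that determine the speeds from the energy and the
temperature, the answer depends on the parity of the number $n$ of elements.
Let $n$ be even. Then for every energy function and all but countably many
temperatures, the detunings that admit a stable cycle lie in countably many
hyperplanes. For every odd $n\ge3$, on the other hand, the antiferromagnetic
ring locks for an open set of detunings at every temperature.

The locked states are travelling waves, and they exist in higher dimensions too.
For the zero-field ferromagnet on the $L\times L$ torus with $L\ge9$, at any
temperature, they give an open set of initial values from which the energy
never changes. This includes the lattices used for finite-size scaling in
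\cite{MC}. We also show that every connected Boltzmann machine with three
elements can be made to lock at all sufficiently high temperatures, in a way
that survives small changes of all parameters.

Some failures of sampling were known. Lee, Chowdhury and Camsari \cite{LCC}
observed wrong statistics from exactly synchronized initial values. The closest
work is that of Montes \cite{Montes}, who identifies three-element families with
regular motion and finds islands in computed Poincar\'e sections of others,
without detuning. Neutral dynamics has also been studied in networks of smooth
phase oscillators \cite{TP,BMWY,Pik}; in particular, antisymmetric coupling on
a ring, which appears in Section~\ref{sec:wave}, is the subject of \cite{BMWY}.
We know of no earlier proof of the parity dichotomy, or of non-ergodicity of
the machines on large Ising lattices.

\section{Chaotic Boltzmann Machines with Detuned Elements}

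Let $P$ be a positive probability distribution on $\{\pm1\}^n$, $n\ge2$.
We use spins $\sigma_i=1-2s_i$ in place of bits $s_i$, and write $\sigma^i$ for
$\sigma$ with its $i$th spin flipped. The internal state $x_i\in[0,1]$ rises
while $\sigma_i=1$ and falls while $\sigma_i=-1$, and the spin flips when $x_i$
reaches an endpoint. The speed is
$v_i(\sigma)=C_i(\sigma_{-i})P[\sigma_i\mid\sigma_{-i}]^{-1}$, where $C_i$ is a
positive function of the other spins. Equivalently, the speeds are positive
and satisfy
\begin{equation}
P[\sigma]\,v_i(\sigma)=P[\sigma^i]\,v_i(\sigma^i). \label{eq:db}
\end{equation}

A \emph{detuning} is a vector $a\in(0,\infty)^n$; it divides the $i$th speed
by $a_i$. The undetuned machine has $a=\one=(1,\dots,1)$.
Put $\theta_i=x_i$ if $\sigma_i=1$ and $\theta_i=2-x_i$ otherwise. The machine
becomes the following flow on $(\R/2\Z)^n$:
\begin{equation}
\frac{d\theta_i}{dt}=\frac{v_i(\sigma)}{a_i},\qquad
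\sigma_i=(-1)^{\lfloor\theta_i\rfloor}. \label{eq:flow}
\end{equation}
Elements that reach an endpoint together flip together. Since every $\theta_i$
increases, trajectories are unique in both directions of time.
By Eq.~\eqref{eq:db}, the measure $P[\sigma]\,d\theta$ is invariant
(see \cite{Montes}). A trajectory \emph{samples correctly} if the fraction of
time it spends in each configuration $\sigma$ tends to $P[\sigma]$.

In applications $P[\sigma]\propto e^{-\beta E(\sigma)}$, with an energy function
$E$ and an inverse temperature $\beta\in(0,\infty)$, and
\begin{equation}
v_i(\sigma)=f(\beta\Delta_i(\sigma)),\qquad
\Delta_i(\sigma)=E(\sigma^i)-E(\sigma). \label{eq:rule}
\end{equation}
We fix a \emph{speed rule} $f\colon\R\to(0,\infty)$, by which we mean a real
analytic, strictly decreasing function with $f(-x)=e^xf(x)$. This identity gives
Eq.~\eqref{eq:db}. The choice $C_i=1$ corresponds to $f(x)=1+e^{-x}$, and the
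other two rules in \cite{MC} are $e^{-x/2}$ and $(1+e^x)^{-1}$.
The speeds are given by Eq.~\eqref{eq:rule} unless we say otherwise.

A periodic orbit is \emph{stable} if, for each neighborhood of it, all
trajectories starting close enough to the orbit stay in that neighborhood for
$t\ge0$. The machine \emph{locks} if it has a stable periodic orbit.
For $n=2$, the coordinates of \cite{Two} turn the orbits into those of a linear
flow, and the machine locks exactly when a fixed multiple of $a_1/a_2$ is
rational. The first proposition extends this to even $n$.

\begin{prop}\label{prop:even}
Let $n$ be even and let $E$ be any energy function. For all but countably many
$\beta$, there is a countable union $\mathcal R$ of proper linear subspaces
of $\R^n$ such that the following hold for every detuning $a\notin\mathcal R$.
\begin{enumerate}
\item The machine does not lock. More precisely, every periodic orbit is free
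of simultaneous flips, and its return map has an eigenvalue of modulus greater
than one.
\item For almost every initial value, the sequence of visited configurations is
not eventually periodic.
\end{enumerate}
\end{prop}

Next consider the Ising model on $\Lambda=(\Z/L\Z)^d$, with $n=L^d$ and
\begin{equation}
E(\sigma)=-J\sum_{j\in\Lambda}\sum_{\mu=1}^d\sigma_j\sigma_{j+e_\mu},
\qquad J\in\{1,-1\}. \label{eq:ising}
\end{equation}

\begin{prop}\label{prop:wave}
Suppose that the integers $0<m_1<\dots<m_d<L/2$ satisfy $(-1)^{m_\mu}=J^L$ for
all $\mu$. In each of the cases below, the machine for Eq.~\eqref{eq:ising} has
a stable periodic orbit with an invariant open neighborhood on which
\begin{equation}
E(\sigma(t))=-L^d\sum_{\mu=1}^d\Bigl(1-\frac{2m_\mu}{L}\Bigr)
\qquad\text{for all }t. \label{eq:energy}
\end{equation}
\begin{enumerate}
\item $\beta$ is arbitrary and $a=\one$.
\item $L$ is odd and $a$ is sufficiently close to $\one$. Here $\beta$ is
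arbitrary if $d=1$, and lies outside a discrete set if $d\ge2$.
\item $d=1$, $L$ is even, $\beta$ is arbitrary, and $a$ is sufficiently close
to $\one$ with $\sum_j(-1)^ja_j=0$.
\end{enumerate}
In particular, no trajectory in that neighborhood samples correctly, and the
machine is not ergodic.
\end{prop}

How close $a$ must be to $\one$ may depend on the lattice and on $\beta$.
For $J=1$ and $L>4d$, we may take $m_\mu=2\mu$. For $J=-1$, $d=1$ and odd
$L\ge3$, we may take $m_1=1$. The two propositions therefore answer our
question: \emph{there is an energy function on $n\ge2$ spins that locks for a
nonempty open set of detunings at every temperature if and only if $n$ is odd.}
Case (3) shows that hyperplanes do occur in Proposition~\ref{prop:even}.

For three elements, locking needs no symmetry of the model.

\begin{prop}\label{prop:three}
Let $n=3$ and
$E(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i$, with at least
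two nonzero couplings $J_{ij}$.
\begin{enumerate}
\item For every sufficiently small $\beta>0$, there is a detuning for which the
machine has a stable periodic orbit, and all nearby trajectories visit only six
of the eight configurations. This persists under all small changes of $a$, of
$P$, and of the functions $C_i$.
\item If all $J_{ij}=-1$, $h=0$ and $a=\one$, then for every $\beta$ more than
$15\%$ of the initial values, in Lebesgue measure, never visit the two aligned
configurations.
\end{enumerate}
\end{prop}

\section{Proof for Even Numbers: Return Maps}\label{sec:even}

Let $r_i=a_i(\theta_i-\lfloor\theta_i\rfloor)$. This variable grows at speed
$v_i(\sigma)$, and is reset from $a_i$ to $0$ when element $i$ flips.
Put $H_i=\{r\in\R^n:r_i=0\}$.

A \emph{loop} is a sequence $\sigma^{(0)},\dots,\sigma^{(N)}=\sigma^{(0)}$ in
which step $k$ flips a single element $i_k$, and every element is flipped at
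some step. Set $i_0=i_N$ and $H=H_{i_0}$. For any $r^{(0)}=r\in H$ and
$a\in\R^n$, define
\begin{equation}
t_k=\frac{a_{i_k}-r^{(k-1)}_{i_k}}{v_{i_k}(\sigma^{(k-1)})},\qquad
r^{(k)}=r^{(k-1)}+t_kv(\sigma^{(k-1)})-a_{i_k}e_{i_k}\in H_{i_k}.
\label{eq:step}
\end{equation}
A trajectory that follows the loop obeys these formulas, with $t_k$ the time
spent in $\sigma^{(k-1)}$. Simultaneous flips are listed by increasing index and
separated by times $t_k=0$. The formulas are linear in $(r,a)$, so
\[
r^{(N)}=F(r)=Mr+Ba,
\]
where the linear maps $M\colon H\to H$ and $B\colon\R^n\to H$ do not depend
on $a$. Thus detuning changes only the translation part of $F$.

Every periodic orbit gives a loop and a fixed point of $F$. Conversely, a fixed
point with all $t_k>0$ gives a periodic orbit without simultaneous flips, because
each $r_i$ then increases from $0$ to $a_i$ between its resets. Near such a
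point, $F$ is the return map. Since $F$ is affine, the orbit is stable if and
only if the powers $M^k$, $k\ge0$, are bounded.

\begin{lem}\label{lem:det}
For any speeds satisfying Eq.~\eqref{eq:db} and any loop, $\det M=1$.
If $n$ is even and $M$ has no eigenvalue of modulus greater than one, then $1$
is an eigenvalue of $M$.
\end{lem}

\begin{proof}
Give $H_{i_k}$ the volume form
\[
\Omega_k=P[\sigma^{(k)}]\det\bigl(v(\sigma^{(k)}),\,\cdot\,,\dots,\,\cdot\,\bigr).
\]
On $H_{i_k}$ only the $i_k$th entry of the first column matters. By
Eq.~\eqref{eq:db}, we may therefore replace $\sigma^{(k)}$ by $\sigma^{(k-1)}$
in this expression. For $a=0$, step $k$ adds to each vector a multiple of
$v(\sigma^{(k-1)})$, so it pulls $\Omega_k$ back to $\Omega_{k-1}$.
As $\Omega_N=\Omega_0\ne0$, we get $\det M=1$.

If no eigenvalue has modulus greater than one, then all have modulus one.
The nonreal ones come in pairs with product one. When $\dim H=n-1$ is odd,
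there remain an odd number of eigenvalues $\pm1$ with product one, and they
cannot all be $-1$.
\end{proof}

It remains to show that detuning moves $F$ transversally to such a degeneracy.
We check this at infinite temperature and use analyticity.

\begin{lem}\label{lem:onto}
For all but countably many $\beta$, every loop has the following properties.
The map $B$ is onto $H$. If $i_1\ne i_0$, the map
\[
G\colon H\times\R^n\to H\times\R,\qquad
G(r,a)=\bigl((M-I)r+Ba,\ a_{i_1}-r_{i_1}\bigr)
\]
is also onto.
\end{lem}

\begin{proof}
Fix a loop in which element $i$ flips $N_i>0$ times. The entries of $M$ and $B$
are analytic in $\beta\in\R$. At $\beta=0$ we have $v=f(0)\one$, so
\[
r^{(N)}\equiv r-\sum_iN_ia_ie_i \pmod{\R\one}.
\]
The projection $H\to\R^n/\R\one$ is an isomorphism. Hence at $\beta=0$ we have
$M=I$ and $B$ is onto. So is $G$ when $i_1\ne i_0$, since $r_{i_1}$ is then
free. Each of $B$ and $G$ thus has a maximal minor that is a nonzero analytic
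function of $\beta$, with countably many zeros. There are countably many loops.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:even}]
Take $\beta$ as in Lemma~\ref{lem:onto}. Let $\mathcal R$ be the union of the
subspaces
\begin{align}
&\{a: G(r,a)=0\text{ for some }r\in H\}
 &&\text{for loops with }i_1\ne i_0, \label{eq:R1}\\
&\{a: Ba\in(I-M)H\}
 &&\text{for loops with }\det(I-M)=0. \label{eq:R2}
\end{align}
The former are proper because $\dim\ker G=n-1$, and the latter because $B$ is
onto. Let $a\notin\mathcal R$.

(1) Suppose a periodic orbit has simultaneous flips. Start its loop between two
of them. Then $i_1\ne i_0$, $t_1=0$ and $F(r)=r$, so $a$ lies in a subspace
\eqref{eq:R1}, a contradiction. Hence all $t_k>0$. Since $Ba=(I-M)r$ and $a$
avoids the subspaces \eqref{eq:R2}, the number $1$ is not an eigenvalue of $M$.
Lemma~\ref{lem:det} gives an eigenvalue of modulus greater than one.

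(2) For a given loop, let $Y$ be the set of $r\in H$ such that
$F^k(r)\in\prod_i[0,a_i]$ for all $k\ge0$. This set is compact and convex, and
$F(Y)\subset Y$. Suppose it has interior in $H$. Then the powers of $M$ are
bounded, so $\det(I-M)=0$ by Lemma~\ref{lem:det}. Also, $F$ has a fixed point by
Brouwer's theorem. This puts $a$ in a subspace \eqref{eq:R2}, a contradiction.
Therefore $Y$ is a null set in $H$.

A trajectory with an eventually periodic sequence of configurations reaches the
set $Y$ of some loop after finitely many flips. For a prescribed initial
configuration and prescribed flips, the point reached is given by a surjective
affine map $\R^n\to H$ of the initial value. The initial values in question thus
lie in countably many null sets.
\end{proof}

\section{Proof for Ising Lattices: Travelling Waves}\label{sec:wave}

To prove Proposition~\ref{prop:wave}, we take the flip times as unknowns.
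As long as neighboring spins flip in a fixed order, these times satisfy a linear
equation exactly. We choose the order so that this equation conserves a positive
definite quadratic form.

\subsection*{The equation for the flip times}

We label the flips by the abelian group
\[
\Gamma=(\Z^d\times\Z)\big/\bigl\langle(Le_\mu,-m_\mu):1\le\mu\le d\bigr\rangle.
\]
The flip $\gamma=(z,k)$ has a site, a nominal time and a resulting spin:
\[
j(\gamma)=z\bmod L,\qquad
\phi(\gamma)=k+\frac{m\cdot z}{L},\qquad
\chi(\gamma)=J^{z_1+\dots+z_d}(-1)^k.
\]
All three are well defined on $\Gamma$; for $\chi$ this is the assumption
$(-1)^{m_\mu}=J^L$. Put $g_0=(0,1)$, $g_\mu=(e_\mu,0)$ and $\delta_\mu=m_\mu/L$.
The flips of one site form a coset of $\Z g_0$. Adding $g_0$ increases $\phi$ by
one and reverses $\chi$.

A \emph{schedule} with parameter $\tau>0$ is a function $T\colon\Gamma\to\R$
such that
\[
\sup_\gamma|T_\gamma-\tau\phi(\gamma)|<\frac{\tau}{2L}.
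\]
Since $\phi$ takes values in $L^{-1}\Z$, the inequality
$\phi(\gamma)<\phi(\gamma')$ implies $T_\gamma<T_{\gamma'}$. A schedule defines
spins by $\sigma_{j(\gamma)}(t)=\chi(\gamma)$ for
$T_\gamma\le t<T_{\gamma+g_0}$.

Fix $\gamma$ and let $j=j(\gamma)$. We have
\[
0<\delta_1<\dots<\delta_d<1-\delta_d<\dots<1-\delta_1<1.
\]
So each neighbor of $j$ flips exactly once in $[T_\gamma,T_{\gamma+g_0}]$, never
at an endpoint, and these flips occur in the order
\[
\gamma+g_1,\ \dots,\ \gamma+g_d,\quad
\gamma+g_0-g_d,\ \dots,\ \gamma+g_0-g_1.
\]
At time $T_\gamma$, the latest flips of $j+e_\mu$ and $j-e_\mu$ are
$\gamma+g_\mu-g_0$ and $\gamma-g_\mu$. Hence
$J\sigma_j\sigma_{j\pm e_\mu}=\mp1$ at that time. It follows that
$\Delta_j=2J\sigma_j\sum_\mu(\sigma_{j+e_\mu}+\sigma_{j-e_\mu})$ takes the
successive values
\begin{equation}
0,\ 4,\ \dots,\ 4d,\ \dots,\ 4,\ 0 \label{eq:profile}
\end{equation}
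on $[T_\gamma,T_{\gamma+g_0})$. Put $w_k=f(4\beta k)$ and
$b_\mu=w_{\mu-1}-w_\mu>0$. The integral of $v_j(\sigma(t))$ over this interval is
\[
(DT)_\gamma:=w_0(T_{\gamma+g_0}-T_\gamma)
-\sum_{\mu=1}^db_\mu(T_{\gamma+g_0-g_\mu}-T_{\gamma+g_\mu}).
\]
Therefore every schedule satisfying
\begin{equation}
(DT)_\gamma=a_{j(\gamma)}\qquad(\gamma\in\Gamma) \label{eq:lin}
\end{equation}
gives a trajectory of Eq.~\eqref{eq:flow}, namely
\[
\theta_j(t)=\frac{1-\chi(\gamma)}2
+\frac1{a_j}\int_{T_\gamma}^tv_j(\sigma(t'))\,dt'
\qquad(j=j(\gamma),\ T_\gamma\le t\le T_{\gamma+g_0}).
\]

Every such trajectory satisfies Eq.~\eqref{eq:energy}. Indeed, by
\eqref{eq:profile} a spin flips only when $\Delta_j=0$, and neighbors never flip
together, so the energy is constant. At time $\tau/(2L)$, exactly the flips with
$\phi\le0$ have occurred. The constant is thus the same as for the schedule
$T=\tau\phi$. For that schedule, $J\sigma_j\sigma_{j+e_\mu}=-1$ during a fraction
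$\delta_\mu$ of the time, and averaging over time gives Eq.~\eqref{eq:energy}.

\subsection*{Periodic solutions}

We look for a solution $T^*_\gamma=\tau\phi(\gamma)+p_{j(\gamma)}$ with
$p\in\R^\Lambda$ and $\max_j|p_j|<\tau/(4L)$. Its trajectory has period $2\tau$.
Equation~\eqref{eq:lin} becomes
\begin{equation}
\tau\bar w\one+Ap=a, \label{eq:per}
\end{equation}
where
\[
\bar w=w_0-\sum_\mu b_\mu(1-2\delta_\mu)>0,\qquad
(Ap)_j=\sum_\mu b_\mu(p_{j+e_\mu}-p_{j-e_\mu}).
\]
The matrix $A$ is antisymmetric, so its range is $(\ker A)^\perp$.
Let $\bar a$ be the mean of $a$. If $a-\bar a\one\perp\ker A$, we solve
Eq.~\eqref{eq:per} with $\tau=\bar a/\bar w$ and $p\perp\ker A$. Then $p\to0$
as $a\to\one$, so the bound on $p$ holds for $a$ near $\one$. It suffices to
check this orthogonality in each case. Case (1) is trivial.

The Fourier mode $q\in\Lambda$ is an eigenvector of $A$ with eigenvalue
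$2\sqrt{-1}\,\lambda_q$, where
\[
\lambda_q=\sum_\mu b_\mu\sin(2\pi q_\mu/L).
\]
For $d=1$, the kernel is spanned by $\one$ if $L$ is odd, and by $\one$ and
$((-1)^j)_j$ if $L$ is even. This settles case (3), and case (2) for $d=1$.

Let $d\ge2$, let $L$ be odd, and let $q\ne0$. If $\nu$ is the largest index with
$q_\nu\ne0$, then $\lambda_q=\sum_{k=0}^\nu c_kf(4\beta k)$, with coefficients
independent of $\beta$ and $c_\nu\ne0$. The $l$th derivative at $\beta=0$ is
$4^lf^{(l)}(0)\sum_kc_kk^l$. The last sum is nonzero for large $l$.
Moreover $f^{(l)}(0)\ne0$ for infinitely many $l$, since a positive strictly
decreasing function on $\R$ is not a polynomial. So $\lambda_q$ is a nonzero
analytic function of $\beta$. Outside a discrete set of $\beta$ we therefore
have $\ker A=\R\one$, which settles case (2).

\subsection*{Stability}

\begin{lem}\label{lem:bdd}
The real solutions of $Du=0$ on $\Gamma$ form a space of dimension $n$, and all
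of them are bounded.
\end{lem}

\begin{proof}
For $\ell\in\R$, let $\gamma_j(\ell)$ be the unique flip of site $j$ with
$\ell-1<\phi\le\ell$. Put $\xi_j(\ell)=u_{\gamma_j(\ell)}$ and
$\varepsilon_j(\ell)=\chi(\gamma_j(\ell))$. When $\ell$ reaches
$\phi(\gamma)+1$, the flip attached to $j=j(\gamma)$ changes from $\gamma$ to
$\gamma+g_0$. The flips attached to $j+e_\mu$ and $j-e_\mu$ remain
$\gamma+g_\mu$ and $\gamma+g_0-g_\mu$. The equation $(Du)_\gamma=0$ says that
$\xi_j$ is replaced by $\xi_j'$, where
\begin{equation}
w_0(\xi_j'-\xi_j)=S,\qquad
S=\sum_\mu b_\mu(\xi_{j-e_\mu}-\xi_{j+e_\mu}). \label{eq:update}
\end{equation}
These updates are invertible, and neighbors are never updated together.
Hence $u\mapsto\xi(0)$ is an isomorphism from $\ker D$ onto $\R^\Lambda$.

Consider
\[
Q=w_0\sum_j\xi_j^2
-\sum_{j,\mu}b_\mu J\varepsilon_j\varepsilon_{j+e_\mu}\,\xi_j\xi_{j+e_\mu}.
\]
Just before the update of $j$ we have
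$J\varepsilon_j\varepsilon_{j\pm e_\mu}=\pm1$, and the update reverses these
signs. The terms of $Q$ involving $j$ are thus $w_0\xi_j^2+S\xi_j$ before the
update and $w_0(\xi_j')^2-S\xi_j'$ after it. By Eq.~\eqref{eq:update}, both
equal $w_0\xi_j\xi_j'$. So $Q$ does not depend on $\ell$. Finally, the
Cauchy--Schwarz inequality gives
\[
Q\ge\Bigl(w_0-\sum_\mu b_\mu\Bigr)\sum_j\xi_j^2=w_d\sum_j\xi_j^2,
\]
and $w_d>0$.
\end{proof}

The form $Q$ is an instance of the classical discrete energy for leapfrog
difference schemes, and $\sum_\mu b_\mu<w_0$ plays the role of the
Courant--Friedrichs--Lewy condition \cite{CFL}. Here that condition holds at
every temperature, because the sum telescopes.

By Lemma~\ref{lem:bdd}, the supremum norm $\|u\|$ is a norm on the
$n$-dimensional space $\ker D$. For $u\in\ker D$ with $\|u\|<\tau/(4L)$, the
function $T^*+u$ is a schedule solving Eq.~\eqref{eq:lin}. Let $\theta^u$ be its
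trajectory. There is a constant $c$ such that
\begin{equation}
\operatorname{dist}\bigl(\theta^u(t),\theta^{u'}(t)\bigr)\le c\,\|u-u'\|
\qquad\text{for all }t\in\R. \label{eq:lip}
\end{equation}
To see this, note that $\theta^u_j$ and $\theta_j^{u'}$ take the same values at
corresponding flips of $j$, whose times differ by at most $\|u-u'\|$.
Consecutive flips of $j$ are less than $2\tau$ apart. On any time interval of
that length, the two bounded velocities differ only on a set of measure
$O(\|u-u'\|)$.

For each $t$, the map $u\mapsto\theta^u(t)$ is injective. Indeed, its value
determines the whole trajectory, and the labels of the flips are recovered by
counting from time $\tau/(2L)$. The map is continuous by \eqref{eq:lip}, hence
open by invariance of domain. So for $0<\epsilon\le\tau/(4L)$ the set
\[
U_\epsilon=\{\theta^u(t):t\in\R,\ u\in\ker D,\ \|u\|<\epsilon\}
\]
is an invariant open neighborhood of the periodic orbit $\theta^0$.
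By \eqref{eq:lip} it lies within distance $c\epsilon$ of that orbit, which is
therefore stable. Equation~\eqref{eq:energy} holds on $U_\epsilon$. Since $E$ is
not constant and $P$ is positive, no trajectory in $U_\epsilon$ samples
correctly, and $U_\epsilon$ has invariant measure strictly between zero and one.
This proves Proposition~\ref{prop:wave}. \qed

\section{Proof for Three Elements: Elliptic Orbits}

We prove Proposition~\ref{prop:three} with the notation of
Section~\ref{sec:even}, using the loop that flips $1,2,3,1,2,3$ in this order.

(1) Put
\[
K_{12}=J_{12}\sigma^{(0)}_1\sigma^{(0)}_2,\qquad
K_{23}=J_{23}\sigma^{(0)}_2\sigma^{(0)}_3,\qquad
K_{31}=-J_{13}\sigma^{(0)}_1\sigma^{(0)}_3.
\]
We can reverse any two of these signs by changing one spin of $\sigma^{(0)}$.
Choose $\sigma^{(0)}$ so that the three numbers are all nonnegative or all
nonpositive.

The identity $f(-x)=e^xf(x)$ gives $f'(0)=-f(0)/2$, so
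$v=f(0)(\one-\beta\Delta/2)+O(\beta^2)$. For $a=0$ and $\beta=0$,
Eq.~\eqref{eq:step} gives $f(0)t_k=r_{i_{k-1}}-r_{i_k}$.
Hence $M=I+\beta X+O(\beta^2)$, where
\[
Xr\equiv-\frac12\sum_{k=1}^6(r_{i_{k-1}}-r_{i_k})\,\Delta(\sigma^{(k-1)})
\pmod{\R\one}.
\]
The biases $h_i$ cancel in this sum, because $\sigma^{(k+3)}=-\sigma^{(k)}$.
Write $y_{ij}=r_i-r_j$ for the bonds $ij=12,23,31$. The configurations
$\sigma^{(0)},\sigma^{(1)},\sigma^{(2)}$ have the weights
$y_{31},y_{12},y_{23}$, whose sum is zero. The coupling term
$J_{ij}\sigma_i\sigma_j$ of a bond $e$ equals $-K_e$ in the configuration of
weight $y_e$, and equals $K_e$ in the other two. So $Xr$ is represented by the
vector with entries $4\sum_{e\ni i}K_ey_e$. In the coordinates $(y_{12},y_{23})$,
\[
X=4\begin{pmatrix}-K_{31}&-K_{31}-K_{23}\\K_{12}+K_{31}&K_{31}\end{pmatrix},
\]
and $\det X=16(K_{12}K_{23}+K_{23}K_{31}+K_{31}K_{12})>0$.
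Since $\det M=1$,
\[
\operatorname{tr}M=2-\det(M-I)=2-\beta^2\det X+O(\beta^3).
\]
Thus $|\operatorname{tr}M|<2$ for small $\beta>0$, and $M$ is conjugate to a
rotation.

At $\beta=0$ and $a=\one$, the point $r^*=(2/3,1/3,0)$ is fixed by $F$, with all
$t_k=1/(3f(0))$. As $B$ is onto at $\beta=0$, we can solve $Ba=(I-M)r^*$ for
small $\beta$, with $a\to\one$ as $\beta\to0$. Then $r^*$ is still fixed and all
$t_k$ are still positive. We obtain a stable periodic orbit, and nearby
trajectories follow its loop of six configurations forever.

The conditions used are that $|\operatorname{tr}M|<2$ and that all $t_k>0$ at
$r=(I-M)^{-1}Ba$. They are open in $(a,P,C)$, and $\det M=1$ for every machine by
Lemma~\ref{lem:det}. This proves persistence.

(2) Take $\sigma^{(0)}=(1,-1,1)$, so that the loop avoids the aligned
configurations. Between two of its flips, each element has the successive speeds
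$w_0,w_1,w_0$, where $w_k=f(4\beta k)$. Every positive solution $(t_k)_{k\in\Z}$
of
\[
w_0t_k+w_1t_{k+1}+w_0t_{k+2}=1
\]
therefore gives a trajectory that follows the loop forever. Put
$\rho=w_1/w_0\in(0,1)$ and $t_*=1/(w_0(2+\rho))$, and define $\omega\in(0,\pi)$
by $2\cos\omega=-\rho$. For every complex $\zeta$ with $|\zeta|<t_*$,
\[
t_k=t_*+\operatorname{Re}\bigl(\zeta e^{\sqrt{-1}\,k\omega}\bigr)
\]
is a positive solution. At time $t\in(0,t_k)$ after entering $\sigma^{(k-1)}$,
the coordinates of $r$ are, in some order,
\[
w_0t,\qquad w_0t_{k-1}+w_1t,\qquad w_0t_{k-2}+w_1t_{k-1}+w_0t.
\]
The affine map $(\zeta,t)\mapsto r$ has Jacobian $w_0^3\sin\omega$ in absolute
value, and the mean of $t_k$ over the disk $|\zeta|<t_*$ is $t_*$. So these
trajectories fill the volume $\pi(w_0t_*)^3\sin\omega$ in each of six unit cubes.
Exchanging elements $1$ and $3$ reverses the loop, and gives a disjoint set of
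the same volume. The whole state space has volume $8$, so the fraction covered is
\[
\frac{12}{8}\,\pi(w_0t_*)^3\sin\omega
=\frac{3\pi\sqrt{4-\rho^2}}{4(2+\rho)^3}
>\frac{\pi\sqrt3}{36}>0.15.
\]
This proves Proposition~\ref{prop:three}. \qed

\section{Concluding Remarks}

The absence of mode locking for two elements is a case of a parity law.
When $n$ is even, a stable return map must have the eigenvalue one, and at all
but countably many temperatures a generic detuning then removes its fixed points.
When $n$ is odd, the return map can be a rotation with an isolated fixed point,
which detuning merely displaces.

For two elements and any $P$, the functions $C_i$ that give wrong samples form a
null set \cite{Two}. For three elements this is false for every positive
distribution $P'$. Indeed, take a machine from
Proposition~\ref{prop:three}(1) and multiply all its speeds by
$P[\sigma]/P'[\sigma]$. The result is a machine for $P'$ with the same return
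map, so the open conditions in that proof still hold.

Near a travelling wave, the Ising machine flips a spin only when its local field
is zero. It then conserves energy in the manner of the Q2R automaton \cite{Q2R},
at a value that does not depend on the temperature. This does not contradict the
accurate simulations in \cite{MC}. We expect these neighborhoods to have very
small measure on large lattices, although we have not estimated it.

Proposition~\ref{prop:even} rules out locking, but it does not assert correct
sampling. For example, a locked ring of three elements together with one
uncoupled element still fails for an open set of detunings. We do not know
whether exceptional temperatures are really needed in that proposition, or
whether locking with an odd number $n\ge5$ of elements can survive arbitrary
small changes of the functions $C_i$.

\end{document}
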